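# Sharp decay rates for Willems' Fundamental Lemma beyond the Green–Moore condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantitative Fundamental Lemma of Berberich et al. bounds the smallest singular value of the input-state data independently of the initial state. It rests on a condition of Green and Moore which is sufficient but not necessary. We determine how far this condition can be weakened for a given system, and at what cost. We first characterize exactly the inputs that give a persistently exciting output from every initial state $x_0$. We then prove that, if the input-state matrix has full row rank for every $x_0$, its smallest singular value is at least $c(1+\|x_0\|)^{-s}$, where $c>0$ depends on the system and the input. For a system with $m$ inputs, $s$ is the sum of the $m$ largest multiplicities of the real irreducible factors of the minimal polynomial. Thus $s\le m$ for diagonalizable systems of any order. For sufficiently long experiments, this exponent is attained for *every* controllable system with distinct eigenvalues. It is also attained for every controllable system with a cyclic state matrix if the horizon is at least the system order.

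## I. Introduction

Willems' Fundamental Lemma [1] states that a single experiment represents all length-$L$ trajectories of a controllable linear system of order $n$ if the input is persistently exciting (PE) of order $L+n$. Berberich et al. [2] and Coulson et al. [4] made this statement quantitative, with singular value bounds that do not depend on the initial state. Following Green and Moore [3], the proof in [2] filters the data with a polynomial that annihilates the state matrix. It needs only that the filtered data be PE. Green and Moore claimed that this condition is also necessary for excitation from all initial states. The appendix of [2] refutes the claim by an example. It asks for which systems the claim survives, and what this implies for the Fundamental Lemma.

Several related facts are known. The order $n$ can be replaced by the degree of the minimal polynomial [5]. An input that works for *all* controllable systems must be PE of order $L+n$ [6], although prior knowledge can admit other inputs [7]. For a *given* single-input system, the initial states at which weaker inputs fail are studied in [8], [6, Prop. 9] and [9]. The last two results exclude resonance between the input and the system. Infinite-horizon conditions for stable systems, where the initial state plays no role, are given in [10]. To our knowledge, none of these works characterizes the inputs that excite a given multivariable system from every initial state, or quantifies the excitation they provide.

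In this paper, we solve both problems, with three results.

1. An iterated Green–Moore test is necessary and sufficient. If it succeeds after $\alpha$ additional rounds, the worst-case excitation over $\|x_0\|\le r$ is at least of order $r^{-\alpha}$. This order is exact for diagonalizable systems.
2. We classify the output reachable systems for which the original condition is necessary in long experiments. None has more than two outputs.
3. For the Fundamental Lemma, $\alpha\le s$, with $s$ as in the abstract. A matching input exists for every controllable system with a cyclic state matrix, under explicit conditions on the horizon and the data length.

Section II treats general outputs, and Section III contains the third and main result. The appendix shows that the test cannot be extended to compute the guaranteed rank efficiently unless P = NP.

*Notation.* System matrices and signals are real, and norms are Euclidean. We write $u_{[a,b]}$ for a stacked window and $H_L(u)$ for the Hankel matrix of depth $L$. The shift is $(Sw)_k=w_{k+1}$, and a matrix is regarded as the sequence of its columns. For a polynomial $f$, the filter $f(S)$ shortens a finite sequence by $\deg f$ samples. An empty sequence counts as zero, and $0^0=1$. A matrix is *cyclic* if its minimal and characteristic polynomials agree. We write $g(r)\asymp h(r)$ if $g/h$ lies between two positive constants for $r\ge1$. Constants may depend on the system and the input sequence.

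## II. Persistence of excitation from every initial state

Section II-A introduces the exact test, and Section II-B relates its length to the level of excitation. Section II-C determines when the Green–Moore condition is necessary.

### A. An exact test

Let $n,m,p,L\ge1$, fix an input $\{u_k\}_{k=0}^{N-1}$, and put $T=N-L+1\ge1$. Consider

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+\sum_{j=0}^{L-1}D_ju_{k+j},\tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. The usual output is the case $L=1$. We call (1) *output reachable* if the rows of

$$G(z)=C(zI-A)^{-1}B+\sum_jD_jz^j$$

are linearly independent over $\mathbb R$. For $L=1$, this agrees with [2].

Write $Y(x_0)=[y_0\ \cdots\ y_{T-1}]$ and $Y=Y(0)$. The output is PE (of order 1) if $Y(x_0)$ has full row rank. Its worst-case level of excitation is

$$\rho(r)=\min_{\|x_0\|\le r}\ \min_{\|a\|=1}\|a^\top Y(x_0)\|.$$

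For every monic polynomial $f$,

$$f(S)a^\top Y(x_0)=f(S)a^\top Y+\big(a^\top Cf(A)A^kx_0\big)_k.\tag{2}$$

If $a^\top Cf(A)=0$, then $fa^\top G$ is a polynomial row, and (2) consists of the first $T-\deg f$ samples of $(fa^\top G)(S)u$; compare [2, Lemma II.1].

Given a monic $d$ with $Cd(A)=0$, the *Green–Moore condition for $d$* requires $d(S)Y$ to have full row rank. Up to scaling, this signal is $Mu_{[k-n,k]}$ in [2, Theorem II.1] and $Zu_{[k-n,k+L-1]}$ in the proof of [2, Theorem III.2].

For a subspace $V\subseteq\mathbb R^p$, let $\mu_V$ be the monic polynomial of least degree with $a^\top C\mu_V(A)=0$ for all $a\in V$. We write $\mu_a$ when $V=\operatorname{span}(a)$.

**Lemma II.1.**

(i) If $\mu_a(S)w=0$, then $w=(a^\top CA^kx_0)_k$ for some $x_0$.

(ii) The vectors $a\in V$ with $\mu_a=\mu_V$ are dense in $V$.

*Proof.* The rows $a^\top CA^k$ with $k<\deg\mu_a$ are independent. Hence $x_0$ can match the initial samples of $w$, and the common recursion matches the rest. For (ii), if $\mu_a\ne\mu_V$, then $a^\top C(\mu_V/\pi)(A)=0$ for an irreducible factor $\pi$ of $\mu_V$. These equations define finitely many proper subspaces of $V$. ∎

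Part (i) is the cancellation argument of [3], restricted to the observable modes as [2] shows it must be. It suggests repeating the test with only those modes that are visible in the directions which failed.

**Definition II.1.** Set $V_0=\mathbb R^p$ and

$$\mu_i=\mu_{V_i},\qquad V_{i+1}=\{a\in\mathbb R^p\mid \mu_i(S)a^\top Y=0\}.\tag{3}$$

The *depth* $\alpha$ of the input is the least $i\ge0$ with $V_{i+1}=\{0\}$. If there is no such $i$, we set $\alpha=\infty$.

By induction, $V_{i+1}\subseteq V_i$ and $\mu_{i+1}$ divides $\mu_i$. The Green–Moore condition for $\mu_0$ is the case $\alpha=0$.

**Theorem II.1.** The output is PE for every $x_0$ if and only if $\alpha<\infty$. In that case, $\mu_0,\dots,\mu_\alpha$ are distinct and $\alpha\le\min\{p-1,n\}$.

*Proof.* Suppose $a^\top Y(x_0)=0$ with $a\ne0$. By (2), $a\in V_i$ implies $a\in V_{i+1}$, so $\alpha=\infty$.

Conversely, if $\alpha=\infty$, then $V_{i+1}=V_i\ne\{0\}$ for some $i$. Choose a nonzero $a\in V_i$ with $\mu_a=\mu_i$. Then $\mu_a(S)a^\top Y=0$, and Lemma II.1(i) gives an $x_0$ with $a^\top Y(x_0)=0$.

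Finally, (3) becomes stationary as soon as two consecutive subspaces or polynomials agree. If $\alpha<\infty$, both $\dim V_i$ and $\deg\mu_i$ therefore decrease strictly up to $i=\alpha$. ∎

For rational data, the test runs in polynomial time. Each round is Gaussian elimination, and every $\mu_i$ divides the characteristic polynomial, so its coefficients have polynomial bit size.

### B. The depth controls the level of excitation

**Theorem II.2.**

(i) If $\alpha<\infty$, there is $c>0$ with $\rho(r)\ge cr^{-\alpha}$ for $r\ge1$.

(ii) We have $\inf_r\rho(r)>0$ if and only if $\alpha=0$.

(iii) If $\alpha<\infty$ and $A$ is diagonalizable over $\mathbb C$, then $\rho(r)\asymp r^{-\alpha}$.

*Proof.* (i) Let $\|a\|=1$, $\|x_0\|\le r$ and $\varepsilon=\|a^\top Y(x_0)\|$. The map $a\mapsto\mu_i(S)a^\top Y$ has kernel $V_{i+1}$, and the map $a\mapsto a^\top C\mu_i(A)$ vanishes on $V_i$. Hence (2) gives

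$$\operatorname{dist}(a,V_{i+1})\le c_1\|\mu_i(S)a^\top Y\|\le c_2\big(\varepsilon+r\operatorname{dist}(a,V_i)\big).$$

Starting from $\operatorname{dist}(a,V_0)=0$, we obtain $1=\operatorname{dist}(a,V_{\alpha+1})\le c_3\varepsilon r^\alpha$.

(ii) Sufficiency follows from (i). If $\alpha\ne0$, take a unit vector $a\in V_1$. By Lemma II.1, there are unit vectors $b$ arbitrarily close to $a$ with $\mu_b=\mu_0$. For each of them, some $x_0$ satisfies $(b^\top CA^kx_0)_k=-a^\top Y$. Then $b^\top Y(x_0)=(b-a)^\top Y$, which is arbitrarily small.

(iii) Choose nonzero $a_i\in V_i$ with $\mu_{a_i}=\mu_i$, and set $a(t)=\sum_{i=0}^\alpha t^ia_i$. For $i\ge1$, the sequence $a_i^\top Y$ is annihilated by $\mu_{i-1}$, whose roots are simple. Thus

$$(a_i^\top Y)_k=\sum_{\mu_0(\lambda)=0} w_{i,\lambda}\lambda^k,\qquad w_{i,\lambda}=0\ \text{ unless }\ \mu_{i-1}(\lambda)=0.$$

For a root $\lambda$ of $\mu_0$, let $P_\lambda$ be its spectral projector, and let $j\le\alpha$ be the largest index with $\mu_j(\lambda)=0$. We have $a_i^\top CP_\lambda\ne0$ exactly when $\mu_i(\lambda)=0$. Hence the row $c_\lambda(t)=a(t)^\top CP_\lambda$ has degree exactly $j$ in $t$, whereas $w_\lambda(t)=\sum_{i\ge1}t^iw_{i,\lambda}$ has degree at most $j+1$. Therefore

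$$x_0(t)=-\operatorname{Re}\sum_\lambda\frac{w_\lambda(t)\,P_\lambda c_\lambda(t)^*}{\|c_\lambda(t)\|^2}=O(t)\qquad(t\to\infty).$$

Its free response cancels all terms with $i\ge1$, so $a(t)^\top Y(x_0(t))=a_0^\top Y$. Since $\|a(t)\|$ grows like $t^\alpha$, we get $\rho(r)=O(r^{-\alpha})$. ∎

Part (ii) identifies the exact scope of bounds like those in [2]. A positive bound independent of $x_0$ exists precisely when the Green–Moore condition for $\mu_0$ holds.

Diagonalizability cannot be dropped in (iii). The counterexample in [2] has $\alpha=1$. Apart from zero columns, its data matrix for $x_0=(v,w)$ is

$$Y(x_0)=\begin{bmatrix}v&1&0\\w&v&1\end{bmatrix}.$$

Taking $x_0=(t,t^2)$ and $a=(t,-1)$ gives $\rho(r)=O(r^{-1/2})$. Conversely, let a unit vector $a$ have residual $\varepsilon\le1/4$. The columns, read from right to left, give $|a_2|\le\varepsilon$, $|v|\ge1/(2\varepsilon)$ and $|w|\ge1/(4\varepsilon^2)$. Hence $\rho(r)\asymp r^{-1/2}$.

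### C. When is the Green–Moore condition necessary?

**Theorem II.3.** Let (1) be output reachable, let $d$ be monic with $Cd(A)=0$, and let $T\ge\deg d+p$. The following are equivalent.

(a) Every input that gives a PE output for all $x_0$ satisfies the Green–Moore condition for $d$.

(b) $\mu_a=d$ for all $a\ne0$.

*Proof.* Lemma II.1(i) shows that (b) implies (a), as was essentially observed in [2]. For the converse, fix $a\ne0$ with $\deg\mu_a<\deg d$.

Put $J=T-\deg d$ and $M_b=d\,b^\top G$. The map $b\mapsto M_b$ is injective by output reachability. Let $U_b$ be the space of inputs with $d(S)b^\top Y=0$. Identify linear functionals on inputs with polynomial rows of degree less than $N$. The functionals vanishing on $U_b$ are then $gM_b$ with $\deg g<J$.

We claim that almost every $u\in U_a$ lies in no $U_b$ with $b\perp a$ and $\|b\|=1$. There are two kinds of such $b$.

- If $M_b$ is not a rational multiple of $M_a$, then $U_a\cap U_b$ has codimension $J$ in $U_a$. These $b$ form a set of dimension at most $p-2<J$.
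- Otherwise, $fM_b=hM_a$ with coprime $f,h$ and $f$ monic. Injectivity gives $j:=\max\{\deg f,\deg h\}\ge1$. The common functionals are $ghM_a$ with $\deg g<J-j$, so the codimension is $\min\{j,J\}$. Only finitely many pairs $(f,j)$ occur, since $f$ divides $M_a$ and the degrees are bounded. For a fixed pair, the vectors $b\in\mathbb R^p$ with $fM_b=hM_a$ for some $h$ of degree at most $j$ form a space of dimension at most $j+1$ containing $a$. Its unit vectors orthogonal to $a$ form a set of dimension at most $\min\{j-1,p-2\}<\min\{j,J\}$.

In each case, the dimension of the family of $b$ is smaller than the codimension. The union of the spaces $U_a\cap U_b$ is thus a semialgebraic set of dimension less than $\dim U_a$, which proves the claim.

The map $u\mapsto\mu_a(S)a^\top Y$ has rank $T-\deg\mu_a>J$, so it does not vanish on $U_a$. We can therefore choose $u$ such that $d(S)Y$ has left kernel $\operatorname{span}(a)$ and $\mu_a(S)a^\top Y\ne0$.

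This input violates the Green–Moore condition. If $b^\top Y(x_0)=0$, however, then (2) with $f=d$ gives $b\in\operatorname{span}(a)$, and (2) with $f=\mu_a$ gives $b=0$. Hence (a) fails. ∎

**Corollary II.1.** In Theorem II.3, suppose that $\deg d=n$ and $d(A)=0$, as in [2]. The Green–Moore condition is necessary if and only if $\operatorname{Re}Cv$ and $\operatorname{Im}Cv$ span $\mathbb R^p$ for every complex eigenvector $v$ of $A$. In particular, it is not necessary if $p\ge3$, or if $p=2$ and $A$ has a real eigenvalue.

*Proof.* Condition (b) now says that $(A,a^\top C)$ is observable for every real $a\ne0$. Apply the Hautus test. ∎

## III. The optimal exponent in the Fundamental Lemma

We now take $y_k=[x_k^\top\ \ u_{[k,k+L-1]}^\top]^\top$, so that

$$Y(x_0)=\begin{bmatrix}H_1(x_{[0,N-L]})\\H_L(u)\end{bmatrix}.\tag{4}$$

Full row rank of (4) implies the conclusion of the Fundamental Lemma [2, Prop. III.1].

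If $(A,B)$ is controllable, this system is output reachable. Directions involving only the input have $\mu_a=1$, so Theorem II.3 applies whenever $T\ge2n+mL$. It shows that every controllable system has inputs which are not PE of order $L+n$ but give full row rank for all $x_0$. We now determine how poorly conditioned the resulting data can be.

Here $\mu_0$ is the minimal polynomial of $A$. Factor it into distinct monic real irreducible polynomials, and define $\ell$ and $s$ by

$$\mu_0=\pi_1^{s_1}\cdots\pi_h^{s_h},\quad s_1\ge\dots\ge s_h\ge1,\qquad \ell=\min\{m,h\},\qquad s=s_1+\dots+s_\ell.$$

**Theorem III.1.** Let $(A,B)$ be controllable.

(i) If (4) has full row rank for every $x_0$, then $\alpha\le s$. Consequently, for some $c>0$,

$$\sigma_{\min}(Y(x_0))\ge c\,(1+\|x_0\|)^{-s}\qquad\text{for all }x_0.$$

(ii) Suppose that $A$ is cyclic, $L>(s_i-1)\deg\pi_i$ for $i\le\ell$, and $N\ge2n+(m+1)L-1$. Then there is an input for which (4) has full row rank for every $x_0$ and $\rho(r)\asymp r^{-s}$.

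The condition on $L$ holds for all $L\ge1$ if $A$ has distinct eigenvalues, and it always holds if $L\ge n$.

*Proof of (i).* We compare the horizons $L$ and $L-1$ by shifting left kernel vectors, a device also used in [11]. All spaces are complexified, which does not change the polynomials $\mu_i$. By assumption, $\alpha<\infty$ and $T>n$.

Let $Y^-$ have the columns $[x_k^\top\ \ u_{[k,k+L-2]}^\top]^\top$ for $k=0,\dots,T$, with $x_0=0$. The input block is absent if $L=1$. Define the decreasing spaces

$$W_0=\mathbb C^{n+m(L-1)},\qquad W_{i+1}=\{b\mid\mu_i(S)b^\top Y^-=0\}.$$

For $b=(\xi,\eta_0,\dots,\eta_{L-2})$ and $\lambda\in\mathbb C$, put

$$\iota b=(\xi,\eta_0,\dots,\eta_{L-2},0),\qquad \Theta_\lambda b=(A^\top\xi,B^\top\xi,\eta_0,\dots,\eta_{L-2})-\lambda\,\iota b.$$

Then $(\iota b)^\top Y$ is a truncation of $b^\top Y^-$, and

$$(\Theta_\lambda b)^\top Y=(S-\lambda)b^\top Y^-.\tag{5}$$

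Thus both maps send $W_i$ into $V_i$. Each $\Theta_\lambda$ is injective: if $\Theta_\lambda b=0$, back substitution gives $\eta_j=0$ and $B^\top\xi=0$, and the Hautus test then gives $\xi=0$.

Set $\delta_i=\dim V_i-\dim W_i$, so that $\delta_0=m$. We have $\delta_\alpha\ge1$. Otherwise $\iota:W_\alpha\to V_\alpha\ne\{0\}$ would be bijective, and $\Theta_\lambda$ would fail to be injective at an eigenvalue of $\iota^{-1}\Theta_0$.

For $1\le i\le\alpha$, let $\Lambda_i$ be the set of roots of $\mu_{i-1}/\mu_i$. It is nonempty by Theorem II.1. We claim that, for $0\le i<\alpha$,

$$\delta_{i+1}\le\delta_i,\quad\text{with strict inequality if }i\ge1\text{ and }\Lambda_{i+1}\not\subseteq\Lambda_i.\tag{6}$$

Take $\lambda\in\Lambda_{i+1}$ and $f=\mu_i/(z-\lambda)$. The map $a\mapsto a^\top Cf(A)$ vanishes on $V_{i+1}$ but not on $V_i$. It also vanishes on $\Theta_\lambda W_i$, because its value at $\Theta_\lambda b$ is $\xi^\top\mu_i(A)$ and $\iota b\in V_i$. Hence $V_{i+1}+\Theta_\lambda W_i$ is a proper subspace of $V_i$. With $W'=\{b\in W_i\mid\Theta_\lambda b\in V_{i+1}\}$, this gives

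$$\dim V_{i+1}-\dim W'\le\delta_i-1.$$

For $b\in W'$, equation (5) shows that $\mu_i(S)b^\top Y^-=(\gamma\lambda^k)_k$, where $\gamma$ is linear in $b$. The space $W_{i+1}$ is the kernel of $\gamma$ in $W'$, so $\delta_{i+1}\le\delta_i$.

If $i\ge1$ and $\lambda\notin\Lambda_i$, apply $(\mu_{i-1}/\mu_i)(S)$ to this sequence. The result is nonempty because $T>n$, and it vanishes because $b\in W_i$. Hence $\gamma=0$, so $W'=W_{i+1}$ and $\delta_{i+1}<\delta_i$. This proves (6).

Since $\delta_i$ can drop at most $m-1$ times, the list $\Lambda_1,\dots,\Lambda_\alpha$ splits into at most $m$ runs of nested nonempty sets. Within one run, the quotients $\mu_{i-1}/\mu_i$ share a real irreducible factor. The factor $\pi_j$ divides at most $s_j$ of the quotients in total. Hence $\alpha\le s$, and Theorem II.2(i) completes the proof. ∎

The input for part (ii) is designed so that the initial state feeds each of $\ell$ modes into the next. The resulting amplifications multiply.

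*Proof of (ii).* We work with infinite sequences and truncate the input to length $N$. A sequence annihilated by a nonzero polynomial is uniquely a sum of *$\zeta$-components*, each annihilated by a power of $S-\zeta$. The least such power is the *order* of the component. It equals the multiplicity of $\zeta$ in the minimal polynomial of the sequence.

**Step 1: The equations for the input.** Write $d=\mu_0$, which is now the characteristic polynomial. Choose $\xi$ and $x_*$ with $(A,\xi^\top)$ observable and $(A,x_*)$ controllable. The sequence $e=(\xi^\top A^kx_*)_k$ then has minimal polynomial $d$.

For $i\le\ell$, choose polynomials $E_i$ with $E_i\equiv1$ modulo $\pi_i^{s_i}$ and $E_i\equiv0$ modulo $d/\pi_i^{s_i}$. Put $E_{\ell+1}=1-\sum_{i\le\ell}E_i$ and $\omega_0=1$. For $1\le i\le\ell$, define

$$\omega_i=\pi_i^{s_i-1},\quad f_i=\omega_{i-1}\pi_iE_i+E_{i+1},\quad \nu_i=L-1-\deg\omega_i\ge0,\quad e^{(i)}=E_i(S)e.$$

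For $\ell<i\le m$, set $f_i=0$, $\nu_i=L$ and $e^{(i)}=0$.

Let $\Xi$ have the rows $\xi^\top f_i(A)$, and let $\Delta(z)=\operatorname{diag}(z^{\nu_i})$. For a matrix $K\in\mathbb R^{m\times m}$ chosen below, we seek a trajectory with

$$\psi:=\Xi x+(\Delta(S)+K)u=(e^{(1)},\dots,e^{(m)})^\top.\tag{7}$$

Define

$$P(z)=\begin{bmatrix}zI-A&-B\\ \Xi&\Delta(z)+K\end{bmatrix},\qquad Q(z)=\Delta(z)+K+\Xi(zI-A)^{-1}B.$$

The polynomial $q=\det P=d\det Q$ has degree at most $n+mL$.

**Step 2: The choice of $K$.** Each of the following holds for almost every real $K$.

(a) The limit of $\Delta(z)^{-1}Q(z)$ as $z\to\infty$ is invertible.

(b) The polynomial $q$ has simple zeros at the roots of $\pi_1$ and is nonzero at the other roots of $d$.

(c) We have $\operatorname{rank}P(\zeta)\ge n+m-1$ for all $\zeta\in\mathbb C$.

(d) At each root $\lambda$ of $\pi_1$, the rows of $P(\lambda)$ other than row $n+1$ are independent.

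For (a), the determinant of the limit is a polynomial in $K$ that equals 1 at $K=0$.

For (b), first let $\pi_1(\lambda)=0$ and $Av=\lambda v$ with $v\neq0$. All $f_i$ vanish at $\lambda$, so $\Xi v=0$ and $q(\lambda)=0$.

Next, $\xi^\top(zI-A)^{-1}B$ has least common denominator $d$ by minimality. Row $i$ of $Q-K$ differs from $f_i$ times this row by a polynomial row. At a root of $d$ that is not a root of $\pi_1$, some $f_i$ equals 1, so some entry of $Q-K$ has a pole whose order is the multiplicity of that root. At a root of $\pi_1$, some entry has a pole of order $s_1-1$ if $s_1\ge2$.

As a polynomial in $K$, the determinant $\det Q$ has among its coefficients the constant 1 and, up to sign, every entry of $Q-K$. For almost every $K$, it therefore has poles of at least the stated orders, and it does not vanish at the roots of $\pi_1$ if $s_1=1$. This proves (b).

Property (c) follows from (b) at eigenvalues of $A$. Elsewhere, $\operatorname{rank}P(\zeta)=n+\operatorname{rank}Q(\zeta)$, which settles $m=1$. For $m\ge2$, the matrices of rank at most $m-2$ have codimension 4. As $\zeta$ varies, the exceptional $K$ therefore lie in a complex algebraic set of codimension at least 3.

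For (d), the first $n$ rows are independent by controllability. Their kernel has dimension $m$. Its projection onto the input coordinates has dimension $m-1$, because $A$ is cyclic. Rows $2,\dots,m$ of $K$ can thus be chosen, over $\mathbb C$, to make the last $m-1$ rows of $P(\lambda)$ independent on this kernel. The corresponding minor is a nonzero polynomial in $K$, which proves (d).

Fix a real $K$ with properties (a)–(d).

**Step 3: The nominal trajectory.** With $w=(x,u)$, the dynamics and (7) read

$$P(S)w=(0,e^{(1)},\dots,e^{(m)})^\top.\tag{8}$$

By (c), the Smith form of $P$ is $\operatorname{diag}(I,q)$ up to scaling. Hence (8) has a real solution, and the homogeneous equation has a real solution with minimal polynomial proportional to $q$. Every solution is annihilated by $dq$.

Take a solution of (8), discard its components at points that are not eigenvalues of $A$, and add this homogeneous solution. We obtain a solution $\bar w=(\bar x,u)$ whose component at each root of $q$ outside the spectrum has order equal to the multiplicity of that root. This $u$ is our input.

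At a root $\lambda$ of $\pi_1$, the component of $\bar w$ has order greater than $s_1$. Otherwise, applying $(S-\lambda)^{s_1-1}$ to the $\lambda$-component of (8) would put the $(n+1)$st unit vector in the image of $P(\lambda)$. This is impossible, since by (b) and (d) row $n+1$ of $P(\lambda)$ is a combination of the other rows.

Consequently, $\tilde w=d(S)\bar w$ satisfies $P(S)\tilde w=0$ and has minimal polynomial proportional to $q$. It follows that

$$g(S)\tilde w=0\quad\Longrightarrow\quad g\in\mathbb R[z]^{1\times(n+m)}P\tag{9}$$

for every polynomial row $g$. Indeed, $g\mapsto g(S)\tilde w$ factors through the quotient by the left multiples of $P$, which has dimension $\deg q$. Its image is shift invariant and contains the entries of $\tilde w$. By the Cayley–Hamilton theorem, the image has dimension at least $\deg q$, so the induced map is injective.

**Step 4: Full rank for every initial state.** Every initial state has the form $x_0=\bar x_0+\chi(A)x_*$ for a polynomial $\chi$. With the same input $u$, the signals defined on the left of (7) become

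$$\psi_i=(E_i+f_i\chi)(S)e,\qquad i\le\ell.\tag{10}$$

Suppose $a^\top Y(x_0)=0$, where $a=(a_{\rm x},a_0,\dots,a_{L-1})$. The infinite sequence $a^\top y$ is annihilated by $dq$, and $\deg(dq)\le T$, so it vanishes identically. Applying $d(S)$ removes the free response. By (9), there are polynomial rows $g_0$ and $c=(c_1,\dots,c_m)$ with

$$\Big[a_{\rm x}^\top\quad \sum_ja_j^\top z^j\Big]=[g_0\quad c]\,P.$$

Hence $a^\top y=\sum_ic_i(S)\psi_i$. Multiplying on the right by $\begin{bmatrix}(zI-A)^{-1}B\\I\end{bmatrix}$ also gives $a^\top G=cQ$.

Since $a^\top G=O(z^{L-1})$, property (a) implies $\deg c_i+\nu_i\le L-1$. This is the predictable-degree argument of [12]. Thus $c_i=0$ for $i>\ell$, and $\deg c_i\le\deg\omega_i$ for $i\le\ell$. By (10),

$$\sum_{i\le\ell}c_i(E_i+f_i\chi)\equiv0\pmod d.$$

Suppose $i$ is the least index with $c_i\ne0$. Reduction modulo $\pi_i^{s_i}$ gives $c_i(1+\omega_{i-1}\pi_i\chi)\equiv0$. The second factor is invertible and $\deg c_i<\deg\pi_i^{s_i}$, a contradiction. Hence $c=0$, so $a^\top G=0$, and $a=0$ by controllability.

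**Step 5: Decay.** Put $\tau_i=s_1+\dots+s_i$ and $\tau_0=0$. For large $t$, choose

$$c_0=1,\qquad c_i=t^{\tau_{i-1}+1}\sum_{j=0}^{s_i-1}(t\pi_i)^j\quad(1\le i\le\ell).$$

Then $c_i=t^{\tau_i}(\omega_i+\theta_i/t)$, where the polynomial $\theta_i$ converges as $t\to\infty$ and $\theta_0=0$. Since $\deg c_i\le\deg\omega_i$, the state equation allows us to write

$$\xi^\top E_1(A)x+\sum_{i=1}^\ell c_i(S)\psi_i=a(t)^\top y\tag{11}$$

with $a(t)$ independent of the trajectory. The row $a(t)^\top G$ differs from $(c_1,\dots,c_\ell,0,\dots,0)Q$ by a fixed row. As $Q$ is nonsingular, $\|a(t)\|$ grows like $t^s$.

Choose $\chi$ of degree less than $n$ with $\chi\equiv0$ modulo $\pi_j^{s_j}$ for $j>\ell$, and

$$\chi\,(c_{i-1}+c_i\omega_{i-1}\pi_i)\equiv-c_i\pmod{\pi_i^{s_i}},\qquad i\le\ell.\tag{12}$$

To see that this is possible, multiply (12) by $t^{-\tau_{i-1}}(1-t\pi_i)$, which is invertible modulo $\pi_i^{s_i}$. Using $(1-t\pi_i)c_i\equiv t^{\tau_{i-1}+1}$, we get the equivalent condition

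$$\chi\,\big(\omega_{i-1}+\theta_{i-1}/t-\theta_{i-1}\pi_i\big)\equiv-t\pmod{\pi_i^{s_i}}.$$

The bracket converges to a polynomial coprime to $\pi_i$. Hence $\chi$ exists for large $t$ and has coefficients of size $O(t)$. In particular, $\|x_0\|=O(t)$.

By (10) and (12), all multiples of $e$ in (11) cancel. What remains is the fixed sequence $\xi^\top E_1(A)\bar x$. Therefore $\rho(r)=O(r^{-s})$, and part (i) gives the matching lower bound. ∎

**Corollary III.1.** Let $(A,B)$ be controllable, let $A$ have distinct eigenvalues, and let $h$ of them have nonnegative imaginary part. For every $L\ge1$ and $N\ge2n+(m+1)L-1$, each input that gives full row rank for all $x_0$ satisfies $\rho(r)\asymp r^{-\alpha}$ with an integer $\alpha\le\min\{m,h\}$. Some input attains $\alpha=\min\{m,h\}$.

*Proof.* Combine Theorems II.2(iii) and III.1. ∎

For a diagonalizable single-input system, the loss is thus at most linear in $\|x_0\|$, whatever the order. Jordan blocks change this even at $L=1$. Drive a shift register of length $n$ by a unit impulse at time zero, with $N=n+1$. After moving the input row to the top, (4) is unit lower triangular for every $x_0$. For $x_0=(r,0,\dots,0)$, it is bidiagonal with subdiagonal entries $r$, so its smallest singular value is at most $r^{-n}$.

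## IV. Conclusion

For a given system, the Green–Moore condition for the minimal filter is exactly what a singular value bound independent of the initial state requires. Weaker inputs can still work for every initial state, and the recursion (3) finds all of them. In the Fundamental Lemma, their excitation decays no faster than $\|x_0\|^{-s}$. This rate is attained for every system covered by Theorem III.1(ii). We have not made the constants explicit. Nor have we determined the optimal exponent for noncyclic systems, or for all systems with repeated eigenvalues at shorter horizons.

## References

[1] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, pp. 325–329, 2005.

[2] J. Berberich, A. Iannelli, A. Padoan, J. Coulson, F. Dörfler, and F. Allgöwer, "A quantitative and constructive proof of Willems' Fundamental Lemma and its implications," *American Control Conference*, 2023. arXiv:2208.00905.

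[3] M. Green and J. B. Moore, "Persistence of excitation in linear systems," *Systems & Control Letters*, vol. 7, pp. 351–360, 1986.

[4] J. Coulson, H. J. van Waarde, J. Lygeros, and F. Dörfler, "A quantitative notion of persistency of excitation and the robust fundamental lemma," *IEEE Control Systems Letters*, vol. 7, pp. 1243–1248, 2023.

[5] Y. Yu, S. Talebi, H. J. van Waarde, U. Topcu, M. Mesbahi, and B. Açıkmeşe, "On controllability and persistency of excitation in data-driven control: Extensions of Willems' fundamental lemma," *IEEE Conference on Decision and Control*, 2021.

[6] A. Shakouri, H. J. van Waarde, and M. K. Camlibel, "A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs," arXiv:2503.12489, 2025.

[7] A. Shakouri, H. J. van Waarde, and M. K. Camlibel, "Experiment design for set-membership identification: From prior knowledge to universal inputs," arXiv:2607.00844, 2026.

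[8] I. Markovsky, E. Prieto-Araujo, and F. Dörfler, "On the persistency of excitation," *Automatica*, vol. 147, 110657, 2023.

[9] Y. J. Yang and J. G. Lee, "A note on input signal generators: A relaxation of Willems' fundamental lemma in the SISO case," arXiv:2604.05964, 2026.

[10] M. Borghesi, S. Baroncini, G. Carnevale, A. Bosso, and G. Notarstefano, "On sufficient richness for linear time-invariant systems," arXiv:2502.04062, 2025.

[11] H. J. van Waarde, C. De Persis, M. K. Camlibel, and P. Tesi, "Willems' fundamental lemma for state-space systems and its extension to multiple datasets," *IEEE Control Systems Letters*, vol. 4, pp. 602–607, 2020.

[12] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM Journal on Control*, vol. 13, pp. 493–520, 1975.

[13] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, 1972, pp. 85–103.

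## Appendix: On extending Theorem II.1 to the guaranteed rank

Theorem II.1 decides in polynomial time whether some initial state makes the output data lose at least one dimension. The corresponding question for two dimensions is hard.

**Proposition A.1.** For rational data, it is NP-hard to decide whether $\operatorname{rank}Y(x_0)\le p-2$ for some $x_0\in\mathbb R^n$. This holds for output reachable systems with $L=1$ and a stable diagonal $A$.

*Proof.* We reduce from Partition [13], which asks whether given integers $w_1,\dots,w_q$ admit signs $t_i=\pm1$ with $\sum_iw_it_i=0$.

Let $p=2q+2$, and denote the standard basis of $\mathbb R^p$ by $g_0,\dots,g_q,h_0,\dots,h_q$. Define matrices $F$ and $C$ with $n=4q+1$ columns by listing the pairs $(F_j,C_j)$:

$$(g_i,g_0),\quad(h_i,h_0),\quad(g_i+h_i,\,g_0+h_0),\quad(g_i+h_0,\,g_0+h_i)\qquad(1\le i\le q),$$

followed by $(\sum_iw_ig_i,\,0)$.

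Take $A=\operatorname{diag}(1,\dots,n)/(n+1)$, $B=0$, $D_0=I_p$, $N=n$ and $u_k=FA^k\mathbf 1$. Then $Y(x_0)$ equals $F+C\operatorname{diag}(x_0)$ times an invertible Vandermonde matrix. Its rank is at most $p-2$ for some $x_0$ exactly when there is a surjective linear map $\Pi:\mathbb R^p\to\mathbb R^2$ with $\Pi F_j\in\operatorname{span}(\Pi C_j)$ for all $j$.

The first two families of pairs force $\Pi g_i=t_i\Pi g_0$ and $\Pi h_i=t_i'\Pi h_0$, so $\Pi g_0$ and $\Pi h_0$ form a basis. The third family forces $t_i'=t_i$, the fourth forces $t_i^2=1$, and the last pair forces $\sum_iw_it_i=0$. Conversely, any such signs define a suitable $\Pi$. ∎
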